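# Learning Hidden Renewal Processes Down to the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a hidden Markov model from one trajectory usually require its informative states to be visited a positive fraction of the time. Heavy-tailed event streams observed in noise violate this. We show that, for hidden renewal processes, any test that detects the events yields an estimator of their law. In particular, the bias in random coin tossing can be recovered whenever it can be detected, for every renewal law. We then construct one estimator that knows neither the gap law nor the signal law. Above the detection threshold it converges at the same rate as if the events were visible, provided the gaps have a finite moment of some positive order. Without a tail condition, no such estimator exists.

## 1. Introduction

Events such as neural spikes or bursts of communication are often seen only through noise, and the gaps between them can be heavy-tailed [1]. When the mean gap is infinite, the events occupy a vanishing fraction of the record.

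The standard theory of hidden Markov models, whether based on likelihood [2], [3] or on moments [4], does not cover this null recurrent regime. The basic model for it is due to Harris and Keane [5]: a coin of bias $\theta$ is tossed at hidden renewal times, and a fair coin at all other times. Write $u_t$ for the probability of a renewal at time $t$. They showed that the tosses can be told from fair ones if $\sum u_t^2=\infty$, but not if this sum is finite and $\theta$ is small. Levin, Pemantle and Peres [6] found a phase transition in $\theta$. They also recovered $\theta$ when $\sum u_t^2=\infty$, and when $u_t$ follows a power law and $\theta$ exceeds an explicit bound. Several coins along a simple random walk are identified in [7], and confidence intervals for $\theta$ are given in [8].

Two problems remain. The first, left open in [6], is whether every detectable bias can be distinguished from all other biases, and estimated. The second is whether the hidden dynamics can themselves be learned, since the works above take them as given.

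Here we answer the first question positively for every renewal law. For the second, we give a single estimator for unknown gap and signal laws. It needs no regular variation and no knowledge of the tail index. Above the detection threshold its error is $O(\sqrt{\log\log N_n/N_n})$, where $N_n$ is the number of hidden events. Below the threshold, consistent learning is impossible.

Several ingredients have precedents. Past observations serve as instrumental variables in [9]. Betting martingales go back to Ville [10], and our time-uniform bound uses the standard method of [11]. Our localization step adapts the overlap argument of Carmona and Hu [12] and Yoshida [13] for directed polymers. Concatenating favorable stretches is an idea of Junk and Lacoin [14] in that setting, and it extends the use of long runs of heads in [6].

Section 2 sets up the model. Section 3 turns tests into estimators, and Section 4 states the learning theorems. Section 5 treats an example and Section 6 concludes. Proofs are collected in the Appendix.

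## 2. Detection of Hidden Renewal Processes

### 2.1 Hidden Renewal Processes

Events occur at times $0=\tau_0<\tau_1<\cdots$. The gaps $\tau_j-\tau_{j-1}$ are independent and identically distributed (iid), with mass function $f$ on $\{1,2,\dots\}$. Let $\Delta_t$ indicate an event at time $t$, and put $u_t=\Pr[\Delta_t=1]$ and $N_n=\sum_{t=1}^n\Delta_t$.

We observe $X_1,X_2,\dots$ in a space $\mathcal X$, which is finite or Euclidean. Given the events, the observations are independent. Each $X_t$ has the *signal law* $\rho$ if $\Delta_t=1$, and the *noise law* $\nu$ otherwise. Throughout, $\nu$ is known, $\rho\ll\nu$ and $\rho\ne\nu$. If $\mathcal X$ is finite, $\nu$ has full support. A gap together with its observations is a *cycle*, and the cycles are iid. In the *coin model*, $\mathcal X=\{-1,1\}$, $\nu$ is uniform and $\rho$ has mean $\theta$.

Let $P$ be the law of the observed sequence and $Q=\nu^{\mathbb N}$ that of pure noise. For a Borel set $B\subset\mathcal X^k$, write $P(B)=\Pr[X_1^k\in B]$. These probabilities are our learning target. They satisfy

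$$\Pr[X_k\in A]-\nu(A)=u_k\,(\rho(A)-\nu(A)).\tag{2.1}$$

Since $u_k=\sum_{j=1}^k f(j)u_{k-j}$, the law $P$ and either one of $f,\rho$ determine the other. When both are unknown, $P$ determines them up to one scale factor. This is unavoidable, because keeping each event with probability $r$ has the same effect as replacing $\rho$ by $r\rho+(1-r)\nu$.

### 2.2 The Likelihood Ratio and Detectability

Put $\xi=d\rho/d\nu-1$ and $\sigma^2=\int\xi^2d\nu\in(0,\infty]$. The likelihood ratio of $P$ to $Q$ on $\mathcal F_n=\sigma(X_1^n)$ is

$$Z_n=\mathbb E_\Delta\prod_{t\le n}(1+\Delta_t\xi(X_t))=\sum_{j\ge0}\ \sum_{0=t_0<\dots<t_j\le n}\ \prod_{i=1}^j u_{t_i-t_{i-1}}\xi(X_{t_i}),\tag{2.2}$$

where $\mathbb E_\Delta$ averages over an independent copy of the events. Its limit $Z_\infty\in[0,\infty]$ exists almost surely (a.s.) under both laws and is $Q$-a.s. finite. The absolutely continuous part of $P$ has density $Z_\infty$, and the singular part is the restriction of $P$ to $\{Z_\infty=\infty\}$ [15, Ch. 4].

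We call $P$ *detectable* if $P\perp Q$. The following dichotomy is known for coins [6].

**Lemma 1.** *Either $P$ is detectable, or $P$ and $Q$ are mutually absolutely continuous.*

Hence an estimator that converges to a constant under one undetectable law converges to that constant under all of them. No two such laws can be learned by the same estimator.

When $\sigma^2<\infty$, the terms in (2.2) are orthogonal under $Q$. This gives

$$\mathbb E_QZ_n^2\le\sum_{j=0}^n\chi^j,\qquad \chi=\sigma^2\sum_{k\ge1}u_k^2\in(0,\infty].\tag{2.3}$$

So, as in [5], every detectable law has $\chi\ge1$. In the other direction, we may restrict the average in (2.2) to sequences that share the first $j$ true events:

$$Z_{\tau_j+n}\ge Z_n(X_{\tau_j+1},X_{\tau_j+2},\dots)\prod_{i=1}^jf(\tau_i-\tau_{i-1})\,(1+\xi(X_{\tau_i})).\tag{2.4}$$

## 3. The Betting Estimator

**Definition 1.** *Bettors.* A bettor with bound $b\ge1$ is a sequence of Borel functions $S_n:\mathcal X^n\to(0,\infty)$ such that

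$$S_0=1,\qquad \int S_n(x_1^{n-1},y)\,\nu(dy)=S_{n-1}(x_1^{n-1}),\qquad S_n\le bS_{n-1}.$$

Its scaled returns are $g_t=(S_t/S_{t-1}-1)/b\in[-1,1]$, and their sum is $G_n=\sum_{t\le n}g_t$.

For every bettor and every $B\subset\mathcal X^k$,

$$\mathbb E\Big[g_t\big(\mathbf 1\{X_{t+1}^{t+k}\in B\}-P(B)\big)\,\Big|\,\mathcal F_{t-1}\Big]=0.\tag{3.1}$$

To see this, condition also on $\Delta_t$.

- If $\Delta_t=0$, then $X_t$ has law $\nu$ and is independent of the other observations. So $g_t$ integrates to zero.
- If $\Delta_t=1$, the observations after time $t$ have law $P$ and are independent of $\mathcal F_t$. So the second factor integrates to zero.

Now take a finite or countable list of bettors $S^{(1)},S^{(2)},\dots$. At time $n$, call an index $i\le n$ eligible if $S_n^{(i)}\ge1$ and $G_n^{(i)}\ge e$. Choose the first eligible $i$ that minimizes

$$\frac{\log(3i\log G_n^{(i)})}{G_n^{(i)}},$$

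and denote the minimum by $R_n$. The estimator is

$$\hat P_n(B)=\frac1{G_n^{(i)}}\sum_{t\le n}g_t^{(i)}\,\mathbf 1\{X_{t+1}^{t+k}\in B\},\tag{3.2}$$

clipped to $[0,1]$. It uses $n+k$ observations. If no index is eligible, set $R_n=\infty$ and $\hat P_n(B)=0$.

**Theorem 1.** *Fix any $f$, $\rho$, $B\subset\mathcal X^k$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $n$,*

$$|\hat P_n(B)-P(B)|\le6\sqrt{(k+1)\,R_n\log\frac{2e(k+1)}\delta}.\tag{3.3}$$

*Consequently, for each $i$, a.s. on the event that $L_n=\log S_n^{(i)}\to\infty$, the error is $O(\sqrt{\log\log L_n/L_n})$.*

The right side of (3.3) is computed from the data, so it gives confidence intervals valid at every sample size.

## 4. Learning Down to the Threshold

We first characterize the learnable families and then state the main theorem.

**Definition 2.** *Learnable and jointly detectable families.* A family $\mathcal P$ of hidden renewal laws is learnable if one sequence of estimators satisfies $\hat P_n(B)\to P(B)$, $P$-a.s., for every $P\in\mathcal P$, every $k$ and every $B\subset\mathcal X^k$. It is jointly detectable if one $Q$-null set has probability one under every $P\in\mathcal P$.

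**Theorem 2.** *Let $\mathcal X$ be finite and let $\mathcal P$ be a family of detectable laws. If $\mathcal P$ is jointly detectable, then it is learnable. The converse holds if all its signal laws have full support.*

**Corollary 1.** *Let $\mathcal X$ be finite.*

*(a) Two different hidden renewal laws are mutually singular unless both are undetectable.*

*(b) In the coin model with any fixed gap law, one estimator converges a.s. to $\theta$ for every detectable bias $\theta$.*

This settles the first problem of the Introduction. It makes no assumption on the gap law, and it includes the critical bias whenever that is detectable. For unknown gap laws we use the following condition.

**Assumption A1.** *A fractional moment.* $\mathbb E\tau_1^\beta<\infty$ for some $\beta\in(0,1]$.

A1 holds for every gap law whose tail is bounded by a negative power. The exponent need not be known.

**Theorem 3 (main theorem).** *Let $\mathcal X$ be finite or Euclidean. There is a list of bettors, depending only on $\nu$, with the following property. For every detectable $P$ that satisfies A1 and $\chi\ne1$, and every $B\subset\mathcal X^k$,*

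$$|\hat P_n(B)-P(B)|=O\left(\sqrt{\frac{\log\log N_n}{N_n}}\right)\quad\text{a.s.}\tag{4.1}$$

The implied constant is random and depends on $P$ and $B$. By the law of the iterated logarithm, (4.1) is the order of error of an observer who sees the events and uses empirical frequencies. Even that observer has only $N_n$ samples of $\rho$, and so cannot separate two interior coin biases that differ by $o(N_n^{-1/2})$.

The condition $\chi\ne1$ can exclude only the threshold itself. In the coin model, $\chi=\theta^2\sum_{k\ge1}u_k^2$, and every detectable bias has $\chi\ge1$. Hence every bias strictly above the detection threshold has $\chi>1$. When $\chi=1$, (2.3) and Jensen's inequality give $\mathbb E_P\log Z_n\le\log(n+1)$, so evidence accumulates at most logarithmically. We do not decide whether the detectable laws with $\chi=1$ that satisfy A1 can all be learned by one estimator.

Assumption A1 cannot simply be removed.

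**Theorem 4.** *In the coin model with known bias $0.9$, the family of all detectable laws with $\chi>1$ is not learnable.*

## 5. A Power-Law Example

Let $\nu=N(0,1)$ and $\rho=N(\theta,1)$ with $\theta>0$, so that $\sigma^2=e^{\theta^2}-1$. Take Sibuya gaps, with generating function $1-(1-z)^\alpha$ for some $0<\alpha<1$. Their tail is asymptotic to $k^{-\alpha}/\Gamma(1-\alpha)$. Thus A1 holds and $N_n=n^{\alpha+o(1)}$ a.s.

For $0<r<1$, replace each $X_t$ by $rX_t$ plus independent $N(0,1-r^2)$ noise. This preserves $Q$ and changes $\theta$ to $r\theta$. So detectability is monotone in $\theta$, with some threshold $\theta_c$.

The sequence $u_k$ has generating function $(1-z)^{-\alpha}$. For $\alpha\ge1/2$ it is not square summable, and [5] applied to the signs of the observations gives $\theta_c=0$. For $\alpha<1/2$, Gauss's hypergeometric formula gives $\sum_{k\ge0}u_k^2=\Gamma(1-2\alpha)/\Gamma(1-\alpha)^2$. Then

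$$-\log\left(1-\frac{\Gamma(1-\alpha)^2}{\Gamma(1-2\alpha)}\right)\le\theta_c^2\le2H(f),\tag{5.1}$$

where $H(f)<\infty$ is the entropy of the gap law. The lower bound follows from (2.3). The upper bound follows from (2.4) with $n=0$ and the strong law.

For $\alpha<1/2$ there are far fewer than $\sqrt n$ events, so their effect on an ordinary empirical average is smaller than its noise. Nevertheless, for every $\theta>\theta_c$, the estimator (3.2) has error at most $n^{-\alpha/2+o(1)}$. The exponent does not deteriorate as $\theta$ decreases to $\theta_c$, although all laws with $\theta<\theta_c$ are equivalent to noise.

## 6. Conclusions

We showed that a successful bet against pure noise can be converted into an estimator of a hidden renewal law. This recovers every detectable bias in random coin tossing. Under a fractional moment condition, one estimator learns unknown gap and signal laws, up to the unavoidable scale factor, at the rate for visible events everywhere above the threshold.

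Open questions include the case $\chi=1$, the weakest replacement for A1, the size of the constants near the threshold, and models with several event types.

## Appendix. Proofs

We use two standard martingale facts. A nonnegative martingale started at one ever reaches $e^x$ with probability at most $e^{-x}$ [10]. A square-integrable martingale $W_n$ with predictable variation $\langle W\rangle_n$ a.s. converges on $\{\langle W\rangle_\infty<\infty\}$, and is $o(\langle W\rangle_n)$ on the complement [15, Ch. 4].

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $s=P(Z_\infty=\infty)$. The product in (2.4) is a.s. positive, and the observations after $\tau_j$ have law $P$ independently of the first $j$ cycles. So the conditional probability of $\{Z_\infty=\infty\}$ given those cycles is at least $s$. Lévy's zero-one law gives $s\in\{0,1\}$. If $s=1$, then $P\perp Q$.

If $s=0$, then $P\ll Q$. In this case $f$ has infinite support, since otherwise empirical frequencies would separate $P$ from $Q$. By (2.2), for every $k$,

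$$Z_\infty\ge f(k)\,(1+\xi(X_k))\,Z_\infty(X_{k+1},X_{k+2},\dots).$$

Let $E_k$ be the event that the last two factors are positive. It depends only on $X_k,X_{k+1},\dots$, and $Q(E_k)$ is a positive constant. The event that $E_k$ occurs for infinitely many $k$ in the support of $f$ is therefore a tail event of positive probability. By Kolmogorov's zero-one law, $Z_\infty>0$ $Q$-a.s. Hence $Q\ll P$. ∎

*Proof of Theorem 1.* Fix bettor $i$ and suppress its index. Put $V_n=\sum_{t\le n}g_t^2$. For $-1<y\le b-1$ we have $\log(1+y)\le y-y^2/(2b)$. Taking $y=bg_t$ and summing gives

$$G_n\ge b^{-1}\log S_n+V_n/2.\tag{A.1}$$

Let $y_t$ be the variable inside the expectation in (3.1), so that $|y_t|\le|g_t|$. Restrict $t$ to one residue class modulo $k+1$. By (3.1), for $|\lambda|\le1/2$ the successive products $\prod(1+\lambda y_t)$ form a nonnegative martingale. They dominate $\exp(\lambda\sum y_t-\lambda^2\sum y_t^2)$.

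For $j\ge1$, apply the maximal inequality with $\lambda=\pm2^{-j}$ and

$$x_{ij}=\log\frac{2(k+1)\,i(i+1)\,j(j+1)}\delta.$$

Take a union bound over signs, residues, $i$ and $j$, and then add the residue classes. With probability at least $1-\delta$, for all $i,j,n$,

$$\Big|\sum_{t\le n}y_t\Big|\le2^{-j}V_n+2^j(k+1)x_{ij}.\tag{A.2}$$

Suppose $i$ is eligible at time $n$. Then $V_n\le2G_n$ by (A.1). Put

$$\kappa=(k+1)\log\frac{6(k+1)\,i\log G_n}\delta.$$

We claim that the error of (3.2) is at most $6\sqrt{\kappa/G_n}$. If $G_n<\kappa$, this follows from the clipping. Otherwise choose $j\ge1$ with $\sqrt{G_n/\kappa}\le2^j\le2\sqrt{G_n/\kappa}$. Since $G_n\ge e$, we have $j+1\le3\log G_n$, and so $(k+1)x_{ij}\le2\kappa$. The right side of (A.2) is then at most $6\sqrt{\kappa G_n}$. Dividing by $G_n$ proves the claim.

Since $\log(3i\log G_n)\ge1$, we have

$$\kappa\le(k+1)\log(3i\log G_n)\,\log\frac{2e(k+1)}\delta.$$

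This gives (3.3) for the selected index. As $\delta$ is arbitrary, the error is a.s. $O(\sqrt{R_n})$.

Finally, if $L_n\to\infty$, then (A.1) shows that $G_n\ge L_n/b$ and that $i$ is eventually eligible. The function $G\mapsto\log(3i\log G)/G$ decreases on $[e,\infty)$. Hence $R_n=O(\log\log L_n/L_n)$. ∎

### B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $E$ be a $Q$-null set carrying every $P\in\mathcal P$. Choose open sets $O_j\supset E$ with $Q(O_j)\le2^{-j}$. Following Ville, set

$$S_n=\frac{1+\sum_{j\ge1}Q(O_j\mid\mathcal F_n)}{1+\sum_{j\ge1}Q(O_j)}.$$

This is a positive $Q$-martingale, and hence a bettor with $b=1/\min_x\nu(x)$. On $E$, each $Q(O_j\mid\mathcal F_n)$ eventually equals one, so $S_n\to\infty$. Theorem 1 shows that $\mathcal P$ is learnable.

Conversely, suppose an estimator learns $\mathcal P$. There are countably many sets $B$. For a sequence $x$, let $T(x)$ be the vector of limits of the estimates, provided these limits exist and are unchanged by every finite modification of $x$. Otherwise set $T(x)=\dagger$.

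Given the events, the observations are independent and have full support. So any set of full $P$-measure contains all finite modifications of $P$-almost every sequence. Thus $T=P$ holds $P$-a.s. for each $P\in\mathcal P$.

Since $T$ is tail measurable, it is $Q$-a.s. equal to a constant $T_0$. The $Q$-null set $\{T\ne T_0\}$ carries every member of $\mathcal P$ except possibly one. That member is detectable, so we may add a $Q$-null set that carries it. ∎

*Proof of Corollary 1.* (a) If exactly one law is detectable, apply Lemma 1. If both are, the pair is jointly detectable and hence learnable. The estimator then has different a.s. limits under the two laws.

(b) Choose a countable set of detectable positive biases such that every detectable $\theta>0$ is at least as large as one of them, say $\theta'$. By (2.2), the likelihood ratio $Z_n^{\theta'}$ is nondecreasing in each observation. The law with bias $\theta$ stochastically dominates the law with bias $\theta'$. Hence the $Q$-null set $\{Z_n^{\theta'}\to\infty\}$ has probability one under $\theta$ as well.

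Negative biases are symmetric. A countable union now shows that the detectable biases are jointly detectable. Apply Theorem 2, and use $\theta=(2\Pr[X_k=1]-1)/u_k$ for any $k\ge1$ with $u_k>0$. ∎

### C. Proof of the Main Theorem

Assume that $P$ is detectable and $\chi\ne1$. By (2.3), $\chi>1$. The proof has three steps, and only the last uses A1.

**Step 1: Events can sometimes be predicted.**

For $s<t$, put $p_s(t)=\Pr[\Delta_t=1\mid\mathcal F_s]$, and let $a_t=p_{t-1}(t)$. Given $\mathcal F_{s-1}$, the density of $X_s$ with respect to $\nu$ is $1+a_s\xi$. Define

$$Y_s=\frac{a_s\xi(X_s)}{1+a_s\xi(X_s)},\qquad h(a)=\int\frac{a^2\xi^2}{1+a\xi}\,d\nu\quad(0\le a\le\tfrac12).$$

When $a_s\le1/2$, we have $|Y_s|\le1$, and $Y_s$ has conditional mean zero and conditional variance $h(a_s)$. Let $H_n$ be the sum of $h(a_s)$ over those $s\le n$ with $a_s\le1/2$. Let $\mathcal E=\{a_t\to0\}$.

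*Lemma A:* $H_n\to\infty$ a.s. on $\mathcal E$.

*Proof.* Almost surely on $\mathcal E\cap\{H_\infty<\infty\}$, both $\sum Y_s$ and $\sum Y_s^2$ converge. The product $1/Z_n=\prod_{s\le n}(1-Y_s)$ has positive factors, so it then has a positive limit. But $Z_n\to\infty$ a.s. because $P$ is detectable. ∎

*Result 1:* $\limsup_ta_t>0$ a.s.

*Proof.* The renewal property gives $\Pr[\Delta_s=\Delta_t=1\mid\mathcal F_{s-1}]=a_su_{t-s}$. By Bayes' rule,

$$p_s(t)=\frac{p_{s-1}(t)+a_su_{t-s}\xi(X_s)}{1+a_s\xi(X_s)}=p_{s-1}(t)+\big(u_{t-s}-p_{s-1}(t)\big)Y_s.\tag{A.3}$$

Since $\chi>1$, we can fix $K$ with $\sum_{k=1}^Ku_k^2>\sigma^{-2}$, where $1/\infty=0$. Consider

$$J_s=\sum_{k=1}^Kp_s(s+k)^2\in[0,K].$$

Write $J_n=J_0+\sum_{s\le n}d_s+W_n$, where $d_s=\mathbb E[J_s\mid\mathcal F_{s-1}]-J_{s-1}$ and $W_n$ is a martingale with bounded increments.

Suppose $a_s\le1/2$. The first term of $J_{s-1}$ is $a_s^2$, so (A.3) gives

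$$d_s\ge-a_s^2+h(a_s)\sum_{k=1}^K\big(u_k-p_{s-1}(s+k)\big)^2.\tag{A.4}$$

Since $x\mapsto x^2$ is 2-Lipschitz on $[0,1]$, (A.3) also bounds the conditional variance of $J_s$ by $4K^2h(a_s)$. On $\mathcal E$, only finitely many $a_s$ exceed $1/2$. Lemma A therefore gives $W_n=o(H_n)$ a.s. on $\mathcal E$.

Next, for $s\ge r$,

$$p_{s-1}(s+k)=\mathbb E[a_{s+k}\mid\mathcal F_{s-1}]\le\mathbb E\big[\sup\nolimits_{t\ge r}a_t\mid\mathcal F_{s-1}\big].$$

The right side converges a.s. to $\sup_{t\ge r}a_t$ as $s\to\infty$. Letting $r\to\infty$ shows that $p_{s-1}(s+k)\to0$ a.s. on $\mathcal E$. Also, Fatou's lemma gives $\liminf_{a\to0}h(a)/a^2\ge\sigma^2$.

By (A.4) and the choice of $K$, there is thus a constant $\gamma>0$ such that, a.s. on $\mathcal E$, we have $d_s\ge\gamma h(a_s)$ for all large $s$. It follows that

$$J_n\ge\gamma H_n-o(H_n)-O(1)\to\infty$$

a.s. on $\mathcal E$. Since $J_n\le K$, the event $\mathcal E$ has probability zero. ∎

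**Step 2: Finite patterns mark the events.**

Fix increasingly fine finite partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that generate its Borel sets. A *word* of length $t\ge1$ is a product $w=C_1\times\dots\times C_t$ of cells of positive $\nu$-measure. A *dictionary* $\mathcal D$ is a finite nonempty set of words, possibly of different lengths, over one partition. There are countably many dictionaries.

Put $q(\mathcal D)=\sum_{w\in\mathcal D}Q(w)$. We say that $\mathcal D$ has a *hit* at time $t$ if $X_1^t$ lies in one of its words of length $t$ and $\Delta_t=1$. Let $\pi(\mathcal D)$ be the probability of at least one hit.

*Result 2:* There is $c\in(0,1)$ such that, for every $\eta>0$, some dictionary $\mathcal W$ has $q(\mathcal W)\le\eta$ and $\pi(\mathcal W)\ge c$.

*Proof.* By Result 1, choose $c$ so that $a_t\ge4c$ infinitely often with probability at least $1/2$. Let $T$ be the first $t$ with $a_t\ge4c$ and $Z_{t-1}\ge2/\eta$. Since $Z_n\to\infty$ a.s., we have $P(T<\infty)\ge1/2$. The event $\{T=t\}$ belongs to $\mathcal F_{t-1}$. Therefore

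$$\sum_t\Pr[T=t,\Delta_t=1]=\sum_t\mathbb E[a_t\mathbf 1\{T=t\}]\ge2c,$$

$$\sum_tQ(T=t)\le\frac\eta2\sum_tP(T=t)\le\frac\eta2.$$

Choose $M$ so that the terms with $t\le M$ in the first sum total at least $3c/2$. For a fine enough partition, each set $\{T=t\}\subset\mathcal X^t$ with $t\le M$ differs from a union of products of cells by a set of $(P+Q)$-measure at most $\min(c,\eta)/(2M)$. Products of $Q$-measure zero are also $P$-null and may be discarded. The remaining products form the required dictionary. ∎

**Step 3: A dictionary earns a constant per event.**

To each dictionary $\mathcal D$ we attach a bettor. Draw a random layout of the time axis by alternating blank stretches and words, all independently, starting with a blank stretch. A blank stretch has length $\ell\ge0$ with probability $1/((\ell+1)(\ell+2))$. A word $w$ is chosen with probability $Q(w)/q(\mathcal D)$.

Give time $t$ the factor $1$ if it is blank, and the factor $\mathbf 1\{X_t\in C\}/\nu(C)$ if the layout places the cell $C$ there. Let $S_n^{\mathcal D}$ be the product of the first $n$ factors, averaged over layouts.

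Each factor has $\nu$-integral one and is bounded by a constant depending on $\mathcal D$. Also, a blank stretch has length at least $n$ with probability $1/(n+1)$, so $S_n^{\mathcal D}>0$. Thus $S^{\mathcal D}$ is a bettor. The list in Theorem 3 consists of all these bettors, in any order.

Suppose $X_1^n$ contains $r$ disjoint occurrences of words of $\mathcal D$, preceded by stretches of lengths $\ell_1,\dots,\ell_r$. Keeping only the layouts that match these occurrences and then stay blank until time $n$ gives

$$S_n^{\mathcal D}\ge\frac1{n+1}\prod_{j=1}^r\frac1{q(\mathcal D)(\ell_j+2)^2}.\tag{A.5}$$

*Result 3:* Under A1, some dictionary $\mathcal D$ satisfies $\liminf_nN_n^{-1}\log S_n^{\mathcal D}>0$ a.s.

*Proof.* Apply Result 2 with $\eta=c^{4/\beta}/e$, and let $M$ be the largest word length in $\mathcal W$. Let $\mathcal D$ consist of all concatenations of $m$ words of $\mathcal W$. Then $q(\mathcal D)\le\eta^m$. The first hit of $\mathcal W$ is a stopping time for the joint process $(X_t,\Delta_t)$, and an event occurs there. Restarting at successive hits gives $\pi(\mathcal D)\ge c^m$.

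Divide the cycles into consecutive blocks of $mM$ cycles. Call a block successful if the process restarted at its beginning has a hit of $\mathcal D$. A block lasts at least $mM$ time steps, so its success depends on that block alone.

Group the blocks into rounds, each ending with its first successful block. The rounds are iid, and each has $mM/\pi(\mathcal D)$ cycles on average. Let $D_j$ be the duration of round $j$. Subadditivity of $x^\beta$ and Wald's identity give $\mathbb ED_1^\beta\le mMc^{-m}\,\mathbb E\tau_1^\beta$. By Jensen's inequality,

$$\mathbb E\log D_1\le\frac1\beta\Big(m\log\frac1c+\log\big(mM\,\mathbb E\tau_1^\beta\big)\Big).\tag{A.6}$$

Let $r_n$ be the number of rounds completed by time $n$, and take one matching word from the successful block of each. With $D_0=1$, the stretches between these words satisfy $\ell_j+2\le D_{j-1}+D_j\le2D_{j-1}D_j$. So (A.5) gives

$$\log S_n^{\mathcal D}\ge\sum_{j=1}^{r_n}\Big(m\log\frac1\eta-\log4-4\log D_j\Big)-\log(n+1).\tag{A.7}$$

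By (A.6) and the choice of $\eta$, the iid summands have mean at least

$$m-\log4-\frac4\beta\log\big(mM\,\mathbb E\tau_1^\beta\big).$$

Since $M$ does not depend on $m$, we can fix $m$ so that this is positive.

By the strong law, $r_n/N_n\to\pi(\mathcal D)/(mM)>0$. It also gives

$$n^\beta\le\sum_{j\le N_n+1}(\tau_j-\tau_{j-1})^\beta=O(N_n),$$

so $\log(n+1)=o(N_n)$. Applying the strong law to the sum in (A.7) proves the result. ∎

Theorem 1, applied to the bettor of Result 3, gives (4.1) and proves Theorem 3. ∎

### D. Proof of Theorem 4

Let $\theta=0.9$. Draw iid labels $I_1,I_2,\dots$ with $\Pr[I_1=j]=0.9\cdot0.1^{j-1}$ for $j\ge1$. Given positive integers $v=(v_1,v_2,\dots)$ with $v_1=1$, let the $i$-th gap be $v_{I_i}$. Call the resulting law $P_v$.

The labels have entropy less than $0.37$ nats, while

$$\int\log(1+\xi)\,d\rho=0.95\log1.9+0.05\log0.1>0.49.$$

Since $f(v_j)\ge\Pr[I_1=j]$, (2.4) and the strong law show that every $P_v$ is detectable. Also $u_k\ge0.9^k$, so $\chi\ge0.81\sum_{k\ge1}0.81^k>1$.

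Now take the $v_j$, $j\ge2$, independent and uniform on $\{j+1,\dots,j+K_j\}$, and let $\bar P$ be the resulting mixture of the $P_v$. We will choose the $K_j$ so that $\bar P\ll Q$.

Let $\bar P_j$ be the same mixture, except that no events are generated from the first label exceeding $j$ onward. There are then a.s. finitely many events, so $\bar P_j\ll Q$. The law $\bar P_j$ depends only on $K_2,\dots,K_j$, and it agrees with $\bar P$ on $\mathcal F_j$.

To compare $\bar P_j$ with $\bar P_{j-1}$, condition on the labels and on $v_1,\dots,v_{j-1}$. The additional events come after all the common ones. They form a finite, possibly empty, set

$$A(v_j)=\{c_l+n_lv_j:1\le l\le L\},$$

where $L$, $c_l$ and $n_l\ge1$ are fixed by the conditioning. The conditional likelihood ratio is the average of $\prod_{t\in A(y)}(1+\theta X_t)$ over the $K_j$ possible values $y$ of $v_j$.

For each $y$, the set $A(y')$ meets $A(y)$ for at most $L^2$ values of $y'$. Under the conditional version of $\bar P_{j-1}$, the likelihood ratio therefore has variance

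$$K_j^{-2}\sum_{y,y'}\Big((1+\theta^2)^{|A(y)\cap A(y')|}-1\Big)\le\frac{L^22^L}{K_j}.$$

So the conditional total variation distance tends to zero as $K_j\to\infty$. By convexity and bounded convergence, we can choose the $K_j$ successively so that $\|\bar P_j-\bar P_{j-1}\|_{TV}\le2^{-j}$.

Then $\bar P_j$ converges in total variation. Its limit is absolutely continuous with respect to $Q$ and agrees with $\bar P$ on every $\mathcal F_n$. Hence $\bar P\ll Q$.

A $Q$-null set carrying every $P_v$ would also carry $\bar P$, which is impossible. So the family is not jointly detectable, and by Theorem 2 it is not learnable. ∎

## References

[1] A.-L. Barabási, "The origin of bursts and heavy tails in human dynamics," *Nature*, vol. 435, 2005.

[2] B. G. Leroux, "Maximum-likelihood estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 40, 1992.

[3] R. Douc, E. Moulines, J. Olsson and R. van Handel, "Consistency of the maximum likelihood estimator for general hidden Markov models," *Ann. Statist.*, vol. 39, 2011.

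[4] D. Hsu, S. M. Kakade and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. System Sci.*, vol. 78, 2012.

[5] M. Harris and M. Keane, "Random coin tossing," *Probab. Theory Related Fields*, vol. 109, 1997.

[6] D. A. Levin, R. Pemantle and Y. Peres, "A phase transition in random coin tossing," *Ann. Probab.*, vol. 29, 2001.

[7] D. A. Levin and Y. Peres, "Identifying several biased coins encountered by a hidden random walk," *Random Structures Algorithms*, vol. 25, 2004.

[8] D. Marcondes and C. Peixoto, "Random coin tossing with unknown bias," arXiv:1709.02362, 2017.

[9] A. Hefny, C. Downey and G. J. Gordon, "Supervised learning for dynamical system learning," in *Advances in Neural Information Processing Systems*, 2015.

[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

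[12] P. Carmona and Y. Hu, "Strong disorder implies strong localization for directed polymers in a random environment," *ALEA*, vol. 2, 2006.

[13] N. Yoshida, "Localization for linear stochastic evolutions," *J. Stat. Phys.*, vol. 138, 2010.

[14] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562, 2024.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
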